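# Lossless convex controller synthesis for fixed discrete-time IQCs with terminal cost and an LTI nominal model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies output-feedback design for discrete-time systems whose uncertainty is described by dynamic integral quadratic constraints (IQCs) with terminal cost. For fixed multipliers and a fixed decay rate, Schwenkel, Köhler, Müller, Scherer, and Allgöwer gave linear matrix inequalities (LMIs) that are sufficient for their robust $\mathcal H_\infty$, energy-to-peak, and peak-to-peak tests. We give LMIs that are necessary and sufficient. We assume only that some linear time-invariant (LTI) system, for instance zero, satisfies the IQCs and forms a well-posed loop with the plant. The terminal costs may be indefinite, the two IQCs in the peak tests may be unrelated, and neither a factorization nor an initial controller is needed. If zero satisfies the IQCs, we also solve multi-objective problems with individual Lyapunov matrices and fixed individual multipliers, by a sequence of LMIs that is eventually feasible exactly when the problem is.

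**Keywords:** robust control, integral quadratic constraints, terminal cost, lossless convexification, multi-objective design

## 1 Introduction

This article addresses the design of a controller $K$ for a linear plant $G$ in feedback with an uncertainty $\Delta$ that satisfies finite horizon IQCs with terminal cost. For this setting, Schwenkel et al. [1] derived analysis inequalities that bound three worst-case gains. Their main theorem [1, Theorem 7] provides synthesis LMIs for fixed multipliers. It has four limitations.

- (a) The indefinite part of the terminal cost is relaxed around a known controller. The LMIs are sufficient, and tightness is guaranteed only at that point.
- (b) The peak analysis uses two IQCs $(M_1,X_1)$ and $(M_2,X_2)$. The synthesis requires $(M_1,X_1)=(1-\sigma)(M,X)$ and $(M_2,X_2)=\sigma(M,X)$ for some $\sigma\in[0,1]$.
- (c) The multiplier must satisfy two strict frequency-domain inequalities and must be factorized. This can raise the controller order.
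- (d) Multiple objectives must share one Lyapunov matrix and one multiplier.

*Contribution.* Theorem 4 removes (a)–(c), provided that some LTI system satisfies the IQCs and forms a well-posed loop with the plant. For fixed multipliers and decay rate, it gives LMIs that are feasible if and only if an LTI controller of any order satisfies the analysis inequalities. The order of the plant plus that of the IQC filter always suffices. Parts of the multipliers can be optimized in the same program (Corollary 1). If zero satisfies the IQCs, Theorem 5 also removes (d), at the price of a higher controller order.

The assumption holds in particular whenever the uncertainty set contains zero. It is not made in [1, Theorem 7]. Without it we still obtain the guarantee of that theorem, free of (b) and (c) (Remark 2), but exactness can fail (Example 3). Throughout, "lossless" refers to the analysis inequalities, which may themselves be conservative. We do not claim that the joint search over the controller and all multipliers is convex in general.

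*Related work on IQC analysis.* IQCs originate in [2], and terminal costs were introduced in [3]. Discrete-time dissipativity tests and peak bounds are given in [4, 5, 1]. Shifting a storage function by the solution of a Riccati equation or an LMI is an established device in this literature [3, 6, 7]. Our shift is a required supply in the sense of Willems [8]. The new observation is that one shift makes all analysis inequalities convex, at once, in the variables that the controller can influence.

*Related work on IQC synthesis.* For continuous-time $\mathcal H_\infty$ performance without a prescribed terminal cost, convex synthesis steps are known [9, 10, 11]. With terminal costs, exact LMIs are available for estimator design [12, 13], while the controller design in [13] relies on [1]. The recent method [14] uses iterated convex steps in the frequency domain. Our change of variables combines the controller transformation of [15] with Scherer's partial inversion of the Lyapunov matrix for triangular systems [16]. Related transformations convexify robust estimation [17] and synthesis without uncertainty in the control channel [18]. Section 5 follows the Youla parameter approach that [16] developed for nominal systems.

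*Outline.* Section 2 fixes the setting and Section 3 treats the analysis inequalities. Section 4 proves the synthesis theorem, Section 5 covers multiple objectives, and Section 6 gives examples.

*Notation.* We write $\mathbb S^n$ for the symmetric $n\times n$ matrices, $\star$ for blocks implied by symmetry, and $(a,b)$ for stacked vectors. The Euclidean norm is $|\cdot|$. For a sequence $d$, let $\|d\|_t^2\triangleq\sum_{k=0}^t|d_k|^2$. A superscript $+$ denotes the successor state. Blocks of dimension zero are omitted.

## 2 Setup and Preliminaries

The plant is

$$
\begin{pmatrix}x^+\\ q\\ z\\ y\end{pmatrix}=
\begin{pmatrix}A_G&B_G^p&B_G^w&B_G^u\\ C_G^q&D_G^{qp}&D_G^{qw}&D_G^{qu}\\ C_G^z&D_G^{zp}&D_G^{zw}&D_G^{zu}\\ C_G^y&D_G^{yp}&D_G^{yw}&0\end{pmatrix}
\begin{pmatrix}x\\ p\\ w\\ u\end{pmatrix},\qquad p=\Delta(q). \tag{1}
$$

The causal operator $\Delta$ lies in a set $\boldsymbol\Delta$, and the interconnection is assumed to be well-posed. A controller is a system

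$$
\kappa^+=A_K\kappa+B_Ky,\qquad u=C_K\kappa+D_Ky \tag{2}
$$

of any finite order.

### 2.1 Performance criteria and stability

The energy norm of a signal $w$ is $(\sum_k|w_k|^2)^{1/2}$ and its peak norm is $\sup_k|w_k|$. For zero initial state, these induce the energy-to-energy ($\mathcal H_\infty$), energy-to-peak, and peak-to-peak gains from $w$ to $z$. For $\rho\in(0,1]$, the loop is $\ell_{2,\rho}$-stable if there is a constant $c$ such that all trajectories obey

$$
\sum_k\rho^{-2k}|(x_k,\kappa_k)|^2\le c\,|(x_0,\kappa_0)|^2+c\sum_k\rho^{-2k}|w_k|^2 .
$$

### 2.2 Loop transformation

As in [1], we multiply every signal at time $k$ by $\rho^{-k}$. This divides the matrices in the state equations of (1) and (2) by $\rho$, and turns $\Delta$ into an operator $\Delta_\rho$. The effect on controllers is a bijection. Until the end of Section 4, $\rho$ is fixed and all matrices and signals are the transformed ones.

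### 2.3 IQCs with terminal cost

Consider a filter with Schur stable $A_\Psi$,

$$
\psi^+=A_\Psi\psi+B_\Psi^qq+B_\Psi^pp,\qquad s=C_\Psi\psi+D_\Psi^qq+D_\Psi^pp,\qquad\psi_0=0. \tag{3}
$$

**Definition 1** ([1, 3]). A causal operator $q\mapsto p$ satisfies the IQC given by symmetric matrices $(M,X)$ if, for all $q$ and all $t\ge0$,

$$
\sum_{k=0}^{t-1}s_k^\top Ms_k+\psi_t^\top X\psi_t\ge0. \tag{4}
$$

We fix two pairs $(M_1,X_1)$ and $(M_2,X_2)$, called the multipliers, and put $M\triangleq M_1+M_2$ and $X\triangleq X_1+X_2$. For $\mathcal H_\infty$ performance the second pair is zero.

**Assumption 1** (LTI nominal model). Some finite-dimensional LTI system $\Delta^0$ satisfies both IQCs, and its feedthrough matrix $D_0$ makes $I-D_0D_G^{qp}$ invertible.

The system $\Delta^0$ need not be stable. If the IQCs are valid for all $\Delta_\rho$ and $\boldsymbol\Delta$ contains a finite-dimensional LTI system, then its loop transform is a suitable $\Delta^0$.

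## 3 Robustness analysis

Let $\xi\triangleq(\psi,x)\in\mathbb R^n$ with $n=n_\psi+n_x$, and let $d\triangleq(p,w)$. The plant and the filter form a system

$$
\xi^+=A\xi+B^dd+B^uu,\qquad y=C\xi+Dd. \tag{5}
$$

The vectors $s$, $z$, and $\psi^+$ are linear in $(\xi,d,u)$. In these variables we define the quadratic forms

$$
h_0\triangleq s^\top Ms,\qquad h_1\triangleq\psi^\top X\psi,\qquad h_2\triangleq\psi^\top X_1\psi+\psi^{+\top}X_2\psi^++s^\top M_2s \tag{6}
$$

and, for $\gamma>0$,

$$
\ell_0\triangleq h_0+\tfrac{\alpha_0}{\gamma}|z|^2-\mu|w|^2,\qquad
\ell_1\triangleq h_1-|d|^2,\qquad
\ell_2\triangleq h_2+\tfrac{\alpha_2}{\gamma}|z|^2-\alpha_2(\gamma-\beta)|w|^2. \tag{7}
$$

Each criterion fixes an index set $\mathcal I$ and the parameters as follows.

| criterion | $\mathcal I$ | parameters |
|---|---|---|
| $\mathcal H_\infty$ | $\{0,1\}$ | $\rho=1,\ \alpha_0=1,\ \mu=\gamma$ |
| energy-to-peak | $\{0,1,2\}$ | $\rho=1,\ \alpha_0=0,\ \alpha_2=1,\ \beta=0,\ \mu=\gamma$ |
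| peak-to-peak | $\{0,1,2\}$ | $\rho<1,\ \alpha_0=0,\ \alpha_2=\frac{\rho^2}{1-\rho^2},\ \beta=\mu\in[0,\gamma]$ |

Set $\alpha_1=0$, $\theta_0=1$, and $\theta_1=\theta_2=0$. Closing (5) with (2) gives $\chi^+=A_{\rm cl}\chi+B_{\rm cl}d$ for $\chi\triangleq(\xi,\kappa)$. The *analysis inequalities* ask for a symmetric $P$ with

$$
\theta_j\,\chi^{+\top}P\chi^+-\chi^\top P\chi+\ell_j<0\qquad\text{for all }(\chi,d)\ne0\text{ and }j\in\mathcal I. \tag{8}
$$

For $j=1$ this says $P\succ\operatorname{diag}(X,0)$. Thus (8) collects the analysis LMIs of [1], without restriction (b).

**Theorem 1** ([1, Theorems 1–3]). *Let $\Delta_\rho$ satisfy both IQCs for every $\Delta\in\boldsymbol\Delta$, and let (8) hold. Then, for every $\Delta\in\boldsymbol\Delta$, the original loop is $\ell_{2,\rho}$-stable and the selected gain is at most $\gamma$.*

Sections 5 and 6 use a form of (8) that does not involve $P$. It follows from a classical dissipativity argument [8].

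**Theorem 2** (Input-output form). *Consider the property that, for some $\varepsilon>0$, all closed-loop trajectories with $\chi_0=0$ and arbitrary input $d$ satisfy*

$$
\sum_{k=0}^{t-1}\ell_0(k)+\ell_j(t)\le-\varepsilon\|d\|_t^2\qquad\text{for all }t\ge0\text{ and }j\in\mathcal I\setminus\{0\}. \tag{9}
$$

*Then (8) implies (9). If $A_{\rm cl}$ is Schur stable, then (9) implies (8) for some $P$.*

*Proof.* By strictness, the left-hand sides of (8) are at most $-\varepsilon|d|^2$ for some $\varepsilon>0$. Add inequality $0$ at the times $k<t$ to inequality $j$ at time $t$. The terms with $P$ cancel, which gives (9).

For the converse, add an input $b$ and consider $\chi^+=A_{\rm cl}\chi+B_{\rm cl}d+b$. The left-hand side of (9) is a block-diagonal quadratic form in $(\chi_k,d_k)_{k\le t}$, and its norm is bounded uniformly in $t$. By superposition and stability, there is a constant $c$, independent of $t$, such that this form is at most

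$$
-\varepsilon\|d\|_t^2+c\|d\|_t\|b\|_t+c\|b\|_t^2
$$

and $\|\chi\|_t^2\le c\|d\|_t^2+c\|b\|_t^2$. Put $\delta=\varepsilon/(2c+2)$ and $c'=c+c^2/(2\varepsilon)+\delta c$. By Young's inequality, the forms

$$
g_j=-\ell_j-\delta|\chi|^2-\delta|d|^2+c'|b|^2
$$

satisfy the hypothesis of Lemma 2 in the appendix. Every state is reachable through $b$. Hence the lemma yields $P$ with $g_j+\chi^\top P\chi-\theta_j\chi^{+\top}P\chi^+\ge0$ everywhere. Setting $b=0$ gives (8). ∎

## 4 Synthesis

Both $P$ and the forms $h_j$ may be indefinite, which prevents the usual Schur complement. However, (8) is unchanged if we add $\operatorname{diag}(Z,0)$ to $P$ and $\xi^\top Z\xi-\theta_j\xi^{+\top}Z\xi^+$ to $\ell_j$. Subsection 4.1 uses this freedom to obtain convexity in the directions that the controller can influence. Subsection 4.2 parametrizes the loop so that the other directions do not depend on the decision variables.

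### 4.1 On the shift of the storage function

**Definition 2.** A *convexity certificate* consists of a subspace $\mathcal R\subseteq\mathbb R^n$, a quadratic form $Z_1$ on $\mathcal R$, and matrices $H^\xi,H^u$ whose last $n_w$ rows vanish, with the following property. For all $\xi\in\mathcal R$, all $u$, and $d=H^\xi\xi+H^uu$,

$$
\xi^+\in\mathcal R\qquad\text{and}\qquad h_j+Z_1(\xi)-\theta_jZ_1(\xi^+)\ge0\quad\text{for all }j\in\mathcal I. \tag{10}
$$

**Theorem 3** (Certificate). *Under Assumption 1, a convexity certificate exists. If $\Delta^0=0$, one can take $H^\xi=0$, $H^u=0$, and $\mathcal R$ equal to the reachable subspace of $(A,B^u)$.*

*Proof.* *Step 1: The nominal loop.* Let $\zeta$ be the state of $\Delta^0$. Connect $\Delta^0$ to (5) and set $w=0$. Since $I-D_0D_G^{qp}$ is invertible, we obtain a linear system with state $\eta=(\xi,\zeta)$ and input $u$, in which $d=(p,0)=H^\eta\eta+H^uu$. Along its trajectories from $\eta_0=0$,

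$$
\sum_{k=0}^{t-1}h_0(k)+h_1(t)\ge0,\qquad\sum_{k=0}^{t-1}h_0(k)+h_2(t)\ge0 .
$$

The first inequality is the sum of both IQCs with horizon $t$. The second is the sum of the first IQC with horizon $t$ and the second IQC with horizon $t+1$. Lemma 2 therefore gives a quadratic form $Z'$ on the reachable subspace $\mathcal R'$ with

$$
h_j+Z'(\eta)-\theta_jZ'(\eta^+)\ge0\qquad\text{for all }\eta\in\mathcal R',\ u,\ j\in\mathcal I. \tag{11}
$$

If $\Delta^0=0$, there is no state $\zeta$ and we are done.

*Step 2: Eliminate $\zeta$.* Let $\mathcal R$ be the projection of $\mathcal R'$ onto the $\xi$-component. By (11) with $j=1$, we have $Z'(\xi,\zeta)\ge-\psi^\top X\psi$. Thus $Z'$ is bounded below on each fiber of the projection. By Lemma 1, there is a matrix $N$ such that $(\xi,N\xi)\in\mathcal R'$ minimizes $Z'$ on the fiber over $\xi\in\mathcal R$.

Define $Z_1(\xi)\triangleq Z'(\xi,N\xi)$ and $H^\xi\xi\triangleq H^\eta(\xi,N\xi)$. For $\eta=(\xi,N\xi)$ and any $u$, we have $\eta^+\in\mathcal R'$. Hence $\xi^+\in\mathcal R$ and $Z_1(\xi^+)\le Z'(\eta^+)$. Since $\theta_j\ge0$, (11) implies (10). ∎

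**Remark 1** (Computation). Condition (11) is an LMI in $Z'$ that involves no controller. Often a solution is already at hand. Suppose that $R_i\preceq X_i$ and that $s^\top M_is+\psi^{+\top}R_i\psi^+-\psi^\top R_i\psi\ge0$ along all filter trajectories with $p=0$, for $i=1,2$. Then $Z_1(\xi)=-\psi^\top(R_1+R_2)\psi$ satisfies (10) with $\Delta^0=0$. In [1, Section 6], such an $R_i$ is part of the definition of the parametric multiplier class, and $R_i=X_i$ works for the dynamic class.

### 4.2 Lossless transformation of the decision variables

Fix a certificate. Choose coordinates $\xi=(\xi_1,\xi_2)\in\mathbb R^{n_1}\times\mathbb R^{n_2}$ in which $\mathcal R=\{\xi_2=0\}$, and regard $Z_1$ as a matrix in $\mathbb S^{n_1}$. Introduce

$$
v\triangleq d-H^\xi\xi-H^uu,\qquad\tilde y\triangleq y-DH^uu .
$$

The last $n_w$ entries of $v$ equal $w$. By the invariance in (10), system (5) becomes

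$$
\xi^+=\tilde A\xi+B^dv+\tilde Bu,\quad\tilde y=\tilde C\xi+Dv,\qquad
\tilde A=\begin{pmatrix}A_{11}&A_{12}\\0&A_{22}\end{pmatrix},\quad\tilde B=\begin{pmatrix}B_1\\0\end{pmatrix}. \tag{12}
$$

In $\ell_1$ we replace $|d|^2$ by $|v|^2$. With either choice, inequality $1$ in (8) states that $\chi^\top P\chi>h_1$ for $\chi\ne0$.

Let $e\triangleq(\xi_1,u)$ and $f\triangleq(\xi_2,v)$, and write $z=C^ee+C^ff$. Let $Z\triangleq\operatorname{diag}(Z_1,Z_2)$, where $Z_2\in\mathbb S^{n_2}$ is a decision variable. Then

$$
\tilde\ell_j\triangleq\ell_j+\xi^\top Z\xi-\theta_j\xi^{+\top}Z\xi^+
=|L_je|^2+2e^\top S_jf+f^\top Q_jf+\tfrac{\alpha_j}{\gamma}|z|^2 \tag{13}
$$

for suitable $L_j,S_j,Q_j$. Indeed, apart from the last term, the form at $f=0$ is the one in (10), so it is positive semidefinite. Moreover, $\xi_2$, $\xi_2^+$, and $w$ depend only on $f$. Therefore $L_j$ and $S_j$ are constant, and $Q_j$ is affine in $(Z_2,\gamma,\mu)$.

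The remaining decision variables are $Y\in\mathbb S^{n_1}$, $F\in\mathbb R^{n_1\times n_2}$, $W\in\mathbb S^n$, and matrices $\mathcal K,\mathcal L,\mathcal M,\mathcal N$ with the dimensions of a controller of order $n$. Let $J_1\xi=\xi_1$ and $J_2\xi=\xi_2$, and define

$$
T\triangleq\begin{pmatrix}Y&F\\0&I\end{pmatrix},\qquad E\triangleq\begin{pmatrix}I&-F\end{pmatrix},\qquad\mathcal P\triangleq\begin{pmatrix}Y&E\\E^\top&W\end{pmatrix},
$$

$$
\mathcal J\triangleq\begin{pmatrix}J_1&0&0\\0&I&0\end{pmatrix},\qquad
\mathcal E\triangleq\begin{pmatrix}J_1T&J_1&0\\\mathcal M&\mathcal N\tilde C&\mathcal ND\end{pmatrix},\qquad
\mathcal F\triangleq\begin{pmatrix}J_2&J_2&0\\0&0&I\end{pmatrix},
$$

$$
\mathcal A\triangleq\begin{pmatrix}E\tilde AT+B_1\mathcal M&E\tilde A+B_1\mathcal N\tilde C&EB^d+B_1\mathcal ND\\\mathcal K&W\tilde A+\mathcal L\tilde C&WB^d+\mathcal LD\end{pmatrix}.
$$

The *synthesis LMIs* are

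$$
\begin{pmatrix}
-\mathcal J^\top\mathcal P\mathcal J+\mathcal E^\top S_j\mathcal F+\mathcal F^\top S_j^\top\mathcal E+\mathcal F^\top Q_j\mathcal F&\star&\star&\star\\
L_j\mathcal E&-I&0&0\\
\sqrt{\alpha_j}\,(C^e\mathcal E+C^f\mathcal F)&0&-\gamma I&0\\
\theta_j\mathcal A&0&0&-\mathcal P
\end{pmatrix}\prec0,\qquad j\in\mathcal I. \tag{14}
$$

They are affine in all decision variables, including $\gamma$ and $\mu$. This holds because $\mathcal J$ and $\mathcal F$ are constant and

$$
E\tilde AT=\begin{pmatrix}A_{11}Y&A_{11}F+A_{12}-FA_{22}\end{pmatrix}.
$$

A controller $\tilde K$ with input $\tilde y$ will be related to the new variables by

$$
\begin{pmatrix}\mathcal K&\mathcal L\\\mathcal M&\mathcal N\end{pmatrix}=
\begin{pmatrix}U&W\tilde B\\0&I\end{pmatrix}
\begin{pmatrix}A_{\tilde K}&B_{\tilde K}\\C_{\tilde K}&D_{\tilde K}\end{pmatrix}
\begin{pmatrix}V&0\\\tilde CT&I\end{pmatrix}+
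\begin{pmatrix}W\tilde AT&0\\0&0\end{pmatrix}. \tag{15}
$$

**Theorem 4** (Synthesis). *Fix $\rho$, the multipliers, and any convexity certificate; one exists under Assumption 1. For all admissible $\gamma$ and $\mu$, the following statements are equivalent.*

*(i) There are a controller (2) of some order and a matrix $P$ that satisfy (8).*

*(ii) The LMIs (14) are feasible.*

*(iii) Statement (i) holds with a controller of order $n_\psi+n_x$.*

*Given a solution of (14), put $\Omega\triangleq W-E^\top Y^{-1}E$. Then (iii) is obtained by solving (15) for $\tilde K$ with $U=-\Omega$ and $V=T$, and by taking*

$$
P=\begin{pmatrix}W-Z&-\Omega\\-\Omega&\Omega\end{pmatrix}.
$$

*If $DH^u=0$, then $K=\tilde K$. Otherwise, $K$ results from Step 1 below.*

*Proof.* *Step 1: Exchange $y$ and $\tilde y$.* Substitute $y=\tilde y+DH^uu$ into (2). If $I-D_KDH^u$ is invertible, we can solve for $u$ and obtain a controller $\tilde K$ for (12) with the same state. Both loops define the same linear space of tuples $(\chi,d,u,\chi^+)$, and both $(\chi,d)$ and $(\chi,v)$ are coordinates on it. Hence (8) holds for one loop if and only if it holds for the other.

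Invertibility can be arranged by replacing $D_K$ with $\tau D_K$ for some $\tau$ near $1$. Indeed, (8) is strict, and $\det(I-\tau D_KDH^u)$ is a nonzero polynomial in $\tau$. The same argument with $-DH^u$ leads from $\tilde K$ back to $K$. It thus suffices to treat (12) and $\tilde K$.

With $\hat P\triangleq P+\operatorname{diag}(Z,0)$, the left-hand side of (8) equals

$$
\varphi_j\triangleq\theta_j\chi^{+\top}\hat P\chi^+-\chi^\top\hat P\chi+\tilde\ell_j .
$$

*Step 2: Compare the two sets of inequalities.* Suppose that

$$
\hat P=\begin{pmatrix}W&U\\U^\top&\Gamma\end{pmatrix},\quad\Gamma\succ0,\quad Y\succ0,\quad\operatorname{rank}U=n,\quad W-U\Gamma^{-1}U^\top=E^\top Y^{-1}E, \tag{16}
$$

and that (15) holds with $V=-\Gamma^{-1}U^\top T$. Then $\Omega=U\Gamma^{-1}U^\top\succ0$, and hence $\mathcal P\succ0$. For any $\chi$, let $g\triangleq U^\top\xi+\Gamma\kappa$. Completing the square gives

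$$
\chi^\top\hat P\chi=(E\xi)^\top Y^{-1}E\xi+g^\top\Gamma^{-1}g. \tag{17}
$$

Let $m(\chi)\triangleq(E\xi,\;W\xi+U\kappa)$. Since $W\xi+U\kappa-E^\top Y^{-1}E\xi=U\Gamma^{-1}g$, block inversion of $\mathcal P$ yields

$$
m(\chi)^\top\mathcal P^{-1}m(\chi)=(E\xi)^\top Y^{-1}E\xi+g^\top\Gamma^{-1}U^\top\Omega^{-1}U\Gamma^{-1}g\le\chi^\top\hat P\chi. \tag{18}
$$

The inequality holds because $\Gamma^{-1/2}U^\top\Omega^{-1}U\Gamma^{-1/2}$ is an orthogonal projection. It is an equality if $U$ is square.

For $\omega=(a,b,v)$ with $a,b\in\mathbb R^n$, substitute

$$
\xi=Ta+b,\qquad\kappa=Va .
$$

As $V$ has full column rank, the map $\omega\mapsto(\chi,v)$ is injective. It is bijective if $U$ is square. We have $E\xi=YJ_1a+Eb$ and $g=U^\top b$, so (16) and (17) give

$$
\chi^\top\hat P\chi=\omega^\top\mathcal J^\top\mathcal P\mathcal J\omega .
$$

Next, put $r=\tilde Cb+Dv$, so that $\tilde y=\tilde CTa+r$. Multiplying (15) by $(a,r)$ shows that

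$$
u=\mathcal Ma+\mathcal Nr,\qquad U\kappa^++W\tilde Bu+W\tilde ATa=\mathcal Ka+\mathcal Lr .
$$

Together with $E\tilde B=B_1$, this gives $e=\mathcal E\omega$, $f=\mathcal F\omega$, and $m(\chi^+)=\mathcal A\omega$.

Let $\Xi_j$ be the Schur complement of the last three diagonal blocks in (14). Then (14) is equivalent to $\Xi_j\prec0$. Combining the identities above with (13), and with (18) at $\chi^+$, we obtain

$$
\omega^\top\Xi_j\omega\le\varphi_j,\qquad\text{with equality if }U\text{ is square}. \tag{19}
$$

*Step 3: (i) implies (ii).* Append $n$ disconnected states with zero dynamics to the controller, and replace $P$ by $\operatorname{diag}(P,I_n)$. This preserves (8). The block $U$ of $P$ that couples $\xi$ and $\kappa$ now has at least $n$ columns. Since (8) is strict, a small perturbation of $P$ makes $\operatorname{rank}U=n$.

If $\chi\ne0$ and $\xi_2=0$, then (8) and (10) with $j=1$ give

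$$
\chi^\top\hat P\chi>h_1+\xi_1^\top Z_1\xi_1\ge0,
$$

whatever $Z_2$ is. Partition $\hat P$ as in (16). It follows that $\Gamma\succ0$ and that $\Sigma\triangleq W-U\Gamma^{-1}U^\top$ has $\Sigma_{11}\succ0$.

The matrix $Z_2$ enters $\Sigma$ only as a summand of $\Sigma_{22}$. Choose it so that $\Sigma_{22}=\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12}$. With $Y=\Sigma_{11}^{-1}$ and $F=-Y\Sigma_{12}$, we get $\Sigma=E^\top Y^{-1}E$, so (16) holds. Define $\mathcal K,\mathcal L,\mathcal M,\mathcal N$ by (15), with $V$ as in Step 2. For $\omega\ne0$ we have $(\chi,v)\ne0$, and (19) gives $\omega^\top\Xi_j\omega\le\varphi_j<0$. This proves (14).

*Step 4: (ii) implies (iii).* The LMIs imply $\mathcal P\succ0$, so $Y\succ0$ and $\Omega\succ0$. The choice $\Gamma=\Omega$ and $U=-\Omega$ satisfies (16) and gives $V=T$. Both outer factors in (15) are invertible, so (15) determines a controller of order $n$. As $U$ is square, (19) is an equality and $\omega\mapsto(\chi,v)$ is bijective. Hence (8) holds with $P=\hat P-\operatorname{diag}(Z,0)$.

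Finally, (iii) trivially implies (i). ∎

Since $Q_j$ enters (14) affinely, the multipliers need not be fixed completely.

**Corollary 1** (Joint optimization). *Fix $\rho$. Let $(M_1,X_1,M_2,X_2)$ range over a set described by LMIs, and fix a certificate for one of its elements. Suppose that the forms $h_j$ of any two elements differ by a function of $f$ alone. Then the infimum of $\gamma$ subject to (8), over all controllers and all these multipliers, is the value of one semidefinite program. If the transfer matrix from $u$ to $q$ vanishes, this holds for every set described by LMIs, even without Assumption 1.*

*Proof.* The differences vanish at $f=0$, so the certificate is valid on the whole set. The matrices $L_j$ and $S_j$ are constant on it, and $Q_j$ is affine in the multipliers. Theorem 4 gives the first claim.

For the second, take $H^\xi=0$, $H^u=0$, and the reachable subspace $\mathcal R$ of $(A,B^u)$. Every point with $f=0$ then lies on a trajectory with $\xi_0=0$ and $d=0$. On such trajectories $q=0$, and hence $\psi$, $\psi^+$, and $s$ vanish. Being linear, these three depend only on $f$. So do the $h_j$, and $Z_1=0$ satisfies (10). ∎

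For $\Delta^0=0$, the same reasoning frees every IQC term that involves only filtered versions of $p$ and of components of $q$ that $u$ does not influence. The case of a vanishing transfer matrix is the counterpart of the results in [12, 13, 17, 18].

**Remark 2** (Without Assumption 1). For arbitrary multipliers, take $\mathcal R=\mathbb R^n$, $H^\xi=0$, $H^u=0$, and $Z_1=-h_1$. Then (10) holds for $j=1$, and (13) holds with an additional term $-|N_je|^2$. The proof of Theorem 4 uses nothing else from (10). The equivalence therefore remains true once $-\mathcal E^\top N_j^\top N_j\mathcal E$ is added to the upper left block of (14).

Now also add $(\mathcal E-\mathcal E_0)^\top N_j^\top N_j(\mathcal E-\mathcal E_0)\succeq0$ for a fixed $\mathcal E_0$, which is the relaxation used in [1]. The quadratic terms cancel. The resulting LMIs are sufficient for (8) and tight at $\mathcal E=\mathcal E_0$. This is the guarantee of [1, Theorem 7], without (b) and (c).

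## 5 Algorithm and multi-objective design

For one objective, Theorem 4 leads to the following iteration over a multiplier class whose elements satisfy Assumption 1. It starts from a controller for which (8) is feasible.

1. For the current controller, minimize $\gamma$ subject to (8) over $P$, $\mu$, and both multiplier pairs.
2. Compute a certificate by Theorem 3 or Remark 1.
3. Minimize $\gamma$ subject to (14), reconstruct the controller, and return to step 1.

The previous value of $\gamma$ remains feasible in each minimization. Step 3 is globally optimal over all controllers for the current multipliers. We make no such claim for the iteration as a whole.

Now consider finitely many objectives $i$. Each has its own performance channel, criterion, rate $\rho_i$, filter, and fixed multipliers. We say that a controller *achieves* $(\gamma_i,\mu_i)_i$ if every objective satisfies (8) with its own matrix $P_i$. We assume that zero satisfies all IQCs. In this section, (1) and (2) denote the untransformed systems.

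Let $\rho\triangleq\min_i\rho_i$. Choose $F_G$ and $L_G$ such that $A_G+B_G^uF_G$ and $A_G-L_GC_G^y$ have spectral radius less than $\rho$. Consider

$$
\hat x^+=A_G\hat x+B_G^uu+L_Gr,\qquad r=y-C_G^y\hat x,\qquad u=F_G\hat x+\nu. \tag{20}
$$

For $\Phi=\begin{pmatrix}\Phi_0&\cdots&\Phi_N\end{pmatrix}$, let $K_\Phi$ be the controller given by (20) and $\nu_k=\sum_{l=0}^N\Phi_lr_{k-l}$. Its state consists of $\hat x$ and the last $N$ values of $r$.

For objective $i$, append this state to the plant, apply the loop transformation with $\rho_i$, and append the filter. This gives a system (5) with control input $\nu$. The controller becomes the static law $\nu=\Phi\mathbf r$, where $\mathbf r$ is the transformed version of $(r_k,\dots,r_{k-N})$.

Take the certificate of Theorem 3 for $\Delta^0=0$, and form (12) and (13). The error $x-\hat x$ is not affected by $\nu$. Hence $\mathbf r$ vanishes when $f=0$, so $\mathbf r=C^rf$ for some matrix $C^r$. We impose (14) with

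$$
\begin{gathered}
\mathcal P=Y,\qquad\mathcal J=\begin{pmatrix}J_1&0\end{pmatrix},\qquad\mathcal F=\operatorname{diag}(J_2,I),\\
\mathcal E=\begin{pmatrix}\begin{pmatrix}J_1T&0\end{pmatrix}\\\Phi C^r\mathcal F\end{pmatrix},\qquad
\mathcal A=\begin{pmatrix}E\tilde AT&EB^d\end{pmatrix}+B_1\Phi C^r\mathcal F .
\end{gathered} \tag{21}
$$

Each objective has its own variables $(Y,F,Z_2,\gamma,\mu)$, and only $\Phi$ is shared. We call the resulting LMIs *level $N$*.

**Theorem 5** (Multi-objective synthesis). *Fix the rates and multipliers, and let zero satisfy all IQCs.*

*(i) Level $N$ is feasible with given $\Phi$ and $(\gamma_i,\mu_i)_i$ if and only if $K_\Phi$ achieves $(\gamma_i,\mu_i)_i$.*

*(ii) Suppose that a controller of any order achieves $(\gamma_i,\mu_i)_i$. Then suitable $F_G$ and $L_G$ exist. For every such choice, level $N$ is feasible with the same values for all sufficiently large $N$.*

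*Proof.* (i) Fix an objective. Here $\chi=\xi$. As in Step 3 above, every solution $P$ of (8) can be written as $E^\top Y^{-1}E-Z$ with $Y\succ0$. Conversely, (14) implies $Y\succ0$, so this formula defines a matrix $P$.

For such $P$, substitute $\xi=Ta$ and let $\omega=(a,d)$. This substitution is bijective. With (21) it gives

$$
e=\mathcal E\omega,\qquad f=\mathcal F\omega,\qquad E\xi=Y\mathcal J\omega,\qquad E\xi^+=\mathcal A\omega .
$$

Thus $\varphi_j=\omega^\top\Xi_j\omega$, and (8) is equivalent to (14).

(ii) Let $K$ be such a controller and fix $i$. Consider a trajectory with $d=0$, $\psi_0=0$, and arbitrary $(x_0,\kappa_0)$. By (8) for $j=0,1$ and the IQCs for the zero operator, there is $\varepsilon>0$ with

$$
\varepsilon\sum_{k<t}|\chi_k|^2\le\chi_0^\top P_i\chi_0-\psi_t^\top X\psi_t-\sum_{k<t}s_k^\top Ms_k\le\chi_0^\top P_i\chi_0 .
$$

Hence the untransformed loop of $G$ and $K$ has spectral radius less than $\rho_i$. This holds for all $i$, so the radius is less than $\rho$. The plant scaled by $\rho^{-1}$ is therefore stabilizable and detectable, and $F_G$ and $L_G$ exist.

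Read (2) and (20), with $y=C_G^y\hat x+r$, as a system from $r$ to $\nu$. Its state matrix is that of the loop of $G$ and $K$. Its impulse response $(\Phi_l)_{l\ge0}$ thus satisfies $\sum_l\rho^{-l}\|\Phi_l\|<\infty$. Running (20) alongside that loop from zero initial state shows that $\nu_k=\sum_{l\le k}\Phi_lr_{k-l}$.

For objective $i$, the transformed signals obey

$$
(\psi,x,u)=G_1d+G_2\nu,\qquad r=G_3d,
$$

where $G_1,G_2,G_3$ are stable and do not depend on $(\Phi_l)$. Truncate the impulse response after $\Phi_N$. This changes the transformed map from $r$ to $\nu$ by at most $\delta_N\triangleq\sum_{l>N}\rho^{-l}\|\Phi_l\|$ in the induced energy norm, and $\delta_N\to0$.

By causality, $\|(\psi,x,u)\|_t\le c\|d\|_t$ holds for both controllers, and the two responses differ by at most $c\delta_N\|d\|_t$. Here $c$ is independent of $t$ and $N$. The left-hand side of (9) is a quadratic form in these signals and $d$, with norm bounded uniformly in $t$. It therefore changes by at most $c'\delta_N\|d\|_t^2$, with $c'$ independent of $t$ and $N$.

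By Theorem 2, $K$ satisfies (9). For large $N$, so does $K_\Phi$, with half the margin. Its transformed closed loop is Schur stable by the choice of $F_G$ and $L_G$. Theorem 2 then provides a solution of (8) for $K_\Phi$. There are finitely many objectives, so (i) completes the proof. ∎

In particular, the infimum of a weighted sum of the $\gamma_i$ at level $N$ converges to its infimum over all controllers. We give no a priori bound on $N$.

## 6 Examples

The examples are solved in closed form. In the first two, $\Delta=\operatorname{diag}(\Delta_1,\Delta_2)$ has scalar causal blocks with energy gain at most one. We use the static filter $s=(q,p)$ and $M_i=\operatorname{diag}(\Lambda_i,-\Lambda_i)$ with diagonal $\Lambda_i\succeq0$. We write $\Lambda_1+\Lambda_2=\operatorname{diag}(\lambda_1,\lambda_2)$.

**Example 1** (Independent IQCs). Consider the energy-to-peak gain of

$$
x^+=p_1,\qquad q=w\in\mathbb R^2,\qquad y=x+w_1+2p_2,\qquad z=2p_2-u .
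$$

*With restriction (b).* Inequality (9) with $j=t=1$ and a unit impulse in $w_i$ gives $\lambda_i<\gamma$. Next, take $p_1=-1$ at time $0$, and $w_1=-1$, $p_2=1$ at time $1$, with all other inputs zero. Then $y=0$ at both times, so $z=2$ at time $1$ for every controller. Inequality (9) with $j=2$ and $t=1$ yields

$$
4/\gamma<\gamma+(1-\sigma)\lambda_1+\sigma\lambda_2<2\gamma .
$$

Thus the synthesis LMIs of [1] require $\gamma>\sqrt2$, for every such multiplier, every $\sigma$, and every initial controller.

*Without the restriction.* The controller $u=\frac23y$ gives $z=\frac23(p_2-x-w_1)$, so $z^2\le\frac43(x^2+w_1^2+p_2^2)$. For $\gamma>2/\sqrt3$, choose $\frac4{3\gamma}<c<\gamma$ and $0<\varepsilon<\gamma-c$. Then (8) holds with

$$
P=c,\qquad\Lambda_1=\operatorname{diag}(c,0),\qquad\Lambda_2=\operatorname{diag}(\varepsilon,c).
$$

*True optimum.* Take $\Delta=\operatorname{diag}(\pm1,1)$, with $w=(\mp1,0)$ at time $0$ and $w=(-1,1)$ at time $1$. This input has energy norm $\sqrt3$ and produces $z=2\pm C_KB_K$ at time $1$. Hence no controller (2) has a worst-case gain below $2/\sqrt3$. The single program of Corollary 1 has exactly this value.

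**Example 2** (Individual multipliers). Let

$$
q=w\in\mathbb R^2,\qquad y=p+\tfrac12(w_2,w_1),\qquad z=p+u .
$$

Let $\gamma_1$ and $\gamma_2$ bound the $\mathcal H_\infty$-norms from $w_2$ to $z_1$ and from $w_1$ to $z_2$. For the first objective, the input $p=(1,0)$, $w_2=-2$ gives $y=0$ and $z_1=1$. So (9) implies

$$
4\lambda_2-\lambda_1+1/\gamma_1-4\gamma_1<0 .
$$

If the multiplier is shared as in (d), adding the mirrored inequality gives $\max\{\gamma_1,\gamma_2\}>1/2$ for every controller.

With individual multipliers, $K=0$ achieves $\gamma_1=\gamma_2=\gamma$ for every $\gamma>0$. Take $(\lambda_1,\lambda_2)=(2/\gamma,\gamma/2)$ for the first objective and the reverse for the second. Level $0$ of Theorem 5 is then feasible. The loss in the certified bound caused by (d) is therefore not limited by any factor.

**Example 3** (Assumption 1 cannot simply be dropped). Let $q=u$ and $y=p$ be scalar, with no performance channel and $\mathcal I=\{0,1\}$. Let

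$$
\psi^+=s=(q,p),\qquad M=\operatorname{diag}(1,-4),\qquad X=\operatorname{diag}(-5,5).
$$

This multiplier satisfies the frequency-domain conditions of [1]. For $t\ge1$, the left-hand side of (9) equals

$$
\sum_{k<t-1}(q_k^2-4p_k^2)+p_{t-1}^2-4q_{t-1}^2-p_t^2 .
$$

By Theorem 2, every static controller with $1/2<|D_K|<2$ satisfies (8) for some $P$.

Conversely, let a controller of any order satisfy (8). The choice $t=1$, $p_0=1$, $p_1=0$ gives $|D_K|>1/2$. The choice $t=2$, $p_0=1$, $p_2=0$, with $p_1$ selected so that $q_1=0$, gives $|D_K|<2$.

The feasible feedthrough gains thus form two separate intervals, even on the projective line. No LMI that has $D_K$, or an invertible linear fractional function of it, as a decision variable can be exact.

## 7 Conclusion

For fixed IQCs with an LTI nominal model and a fixed decay rate, the robust $\mathcal H_\infty$, energy-to-peak, and peak-to-peak tests of [1] admit an exact convex synthesis. It requires no relaxation of the terminal cost, no coupling of the two IQCs, and no factorization. When zero satisfies the IQCs, individual Lyapunov matrices and multipliers can be used for several objectives without loss. We have not compared the numerical behavior of the new LMIs with that of [1]. Such a comparison, and bounds on the level needed in Theorem 5, are left for future work.

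## Appendix A: Technical Lemmas

Both lemmas are of a standard type. The second adapts the required supply of [8] to several terminal forms.

**Lemma 1.** *Let $\pi$ be a surjective linear map between finite-dimensional spaces. Let $g$ be a quadratic form that is bounded below on every fiber of $\pi$. Then some linear right inverse of $\pi$ selects a minimizer of $g$ in each fiber. In particular, the minimum is a quadratic form.*

*Proof.* Choose coordinates $(a,b)$ with $\pi(a,b)=a$, and write $g=a^\top G_{11}a+2b^\top G_{21}a+b^\top G_{22}b$. Boundedness in $b$ implies $G_{22}\succeq0$, and $b^\top G_{21}=0$ for all $b\in\ker G_{22}$. Hence $b=-G_{22}^\dagger G_{21}a$ is a minimizer, where $\dagger$ denotes the pseudoinverse. ∎

**Lemma 2.** *Let $\mathcal R$ be the reachable subspace of $\eta^+=A\eta+Bu$, and let $g_j$, $j\in\mathcal I$, be quadratic forms in $(\eta,u)$. Suppose that all trajectories with $\eta_0=0$ satisfy*

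$$
\sum_{k=0}^{t-1}g_0(\eta_k,u_k)+g_j(\eta_t,u_t)\ge0\qquad\text{for all }t\ge0\text{ and }j\in\mathcal I\setminus\{0\}.
$$

*Then there is a quadratic form $Z$ on $\mathcal R$ such that $g_j(\eta,u)+Z(\eta)-\theta_jZ(\eta^+)\ge0$ for all $\eta\in\mathcal R$, all $u$, and all $j\in\mathcal I$.*

*Proof.* For $t\ge\dim\eta$, every $\eta\in\mathcal R$ can be reached from $0$ in exactly $t$ steps. Let $Z_t(\eta)$ be the infimum of $\sum_{k<t}g_0$ over the inputs that do so. By hypothesis,

$$
Z_t(\eta)\ge-g_j(\eta,u)\qquad\text{for all }u\text{ and }j\ne0.
$$

Thus $Z_t$ is a quadratic form by Lemma 1. Prepending a zero input, or appending the input $u$, shows that

$$
Z_{t+1}(\eta)\le Z_t(\eta),\qquad Z_{t+1}(\eta^+)\le Z_t(\eta)+g_0(\eta,u).
$$

The sequence $Z_t$ is therefore pointwise non-increasing and bounded below. By polarization, its limit $Z$ is a quadratic form. Passing to the limit in the inequalities above proves the claim. ∎
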